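# Sharpness-Aware Minimization Attains the Kesten–Stigum Threshold in Scale-Invariant Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and He (2024) showed that sharpness-aware minimization (SAM) balances the two factors of a scale-invariant model, and asked whether it regularizes anything besides balancedness and sharpness. We identify a third effect and prove that it can be statistically optimal. The task is to fit $XY^\top$ to a low-rank matrix from a constant number of noisy entries per row. Here the ascent step of unnormalized minibatch SAM is the *cavity correction* of linearized belief propagation. For binary labels, SAM with weight decay beats the trivial predictor at every signal strength above the Kesten–Stigum threshold. This holds for almost every bounded initialization and at any factor rank, and it takes polynomially many stochastic steps from a small LoRA initialization. For random rank-one sign matrices, no estimator succeeds below this threshold. In contrast, gradient flow on rank-one factors fails at every constant sampling level, under any schedule of weight decay, rebalancing and early stopping. For heavy-tailed labels, SAM implicitly truncates outliers and succeeds within a factor $\sqrt8$ of the threshold.

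## 1 Introduction

SAM (Foret et al., 2021) often generalizes better than SGD, particularly on irregular data. Li, Zhang and He (2024) studied this on scale-invariant problems $f(XY^\top)$ such as LoRA. They found that SAM moves the balancedness $\mathcal B=\frac12(\|X\|^2-\|Y\|^2)$, which gradient flow conserves, and that noisy samples move it fastest. Their algorithm BAR imitates this drift by rescaling the factors.

A rescaling leaves the product $XY^\top$ unchanged, so two questions remain. (**Q1**) *Does SAM regularize the product in a way that rebalancing cannot?* (**Q2**) *How much is this worth statistically on anomalous data?*

We answer both in a problem whose statistical limit is known. Let $P\in[-1,1]^{d\times d}$ have low rank. Each position is observed independently with probability $c/d$, for a constant $c$, and returns a label with mean $P_{ij}$. Let $\Omega$ be the observed set and $n=|\Omega|$. The matrix $M$ holds the labels and is zero elsewhere. The training problem is

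$$
\min_{X,Y\in\mathbb R^{d\times r}} f(XY^\top)=\frac1n\sum_{(i,j)\in\Omega}\frac12\big\|XY^\top-nM_{ij}e_ie_j^\top\big\|^2 . \tag{1}
$$

This is the noisy factorization loss that Li et al. use as a running example, now with finitely many sparse samples. Up to a constant, $f(W)=\frac12\|W-M\|^2$, as in Koltchinskii et al. (2011). The test loss is $\frac12\|W-W^\star\|^2$, where $W^\star=\mathbb EM=\frac cdP$. The anomalies are rows that are sampled unusually often and labels that are unusually large.

Our contributions are as follows.

- **Mechanism.** Near the origin, the ascent step on sample $(i,j)$ replaces row $Y_j$ by $Y_j-zM_{ij}X_i$, where $z$ is the rescaled radius. This removes from $Y_j$ the influence of $X_i$ before $Y_j$ is used to update $X_i$. As a result, the linearization of SAM is, up to a vanishing error, an affine function of the Bethe Hessian (Lemma 1).
- **Optimality.** For binary labels, SAM recovers a nontrivial part of $W^\star$ whenever $\|W^\star\|_{\rm op}>\sqrt c$. This threshold cannot be improved in general (Theorem 2 and Corollary 1). The limiting flows of SGD and BAR fail for every constant $c$ (Theorem 1).
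- **Outliers.** For unbounded labels, the guarantee depends on the noise only through its second moment (Theorem 3).

The results concern unnormalized SAM, and normalized SAM when other layers dominate the normalizer.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm. Eigenvalues $\lambda_i$ are in decreasing order. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. A matrix is $o(1)$ if its operator norm is. Constants $C$ do not depend on $d$ or $r$.

### 1.1 Related Work

**Statistical theory of SAM.** Advantages over gradient methods are known for a two-layer convolutional model (Chen et al., 2023) and for kernel regression (Behdin and Mazumder, 2023). Sun and Lin (2026) bound the generalization gap of shallow networks. Ding et al. (2022) study flattest interpolants in low-rank recovery. It is also known that SAM acts, to first order, as a penalty on minibatch gradient norms (Compagnoni et al., 2023), and Baek et al. (2024) relate such a penalty to label noise. To our knowledge, SAM has not been connected to the Bethe Hessian or shown to attain an exact information-theoretic threshold.

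**Sparse spectral methods.** High-degree rows corrupt the singular vectors of $M$ (Keshavan et al., 2010). Purpose-built non-backtracking methods avoid this and reach the Kesten–Stigum threshold (Bordenave et al., 2018, 2023; Saade et al., 2015b). Saade et al. (2014, 2015a) proposed the Bethe Hessian as a symmetric substitute. For block models it was analyzed by Mohanty et al. (2024) and Stephan and Zhu (2025), and Dong and McKenzie (2026) proved weak recovery down to the threshold. Neither the threshold nor its attainability is new here. The new result is that a general-purpose training rule attains it, without trimming, spectral initialization or early stopping.

**Tools.** Fan and Montanari (2017, Theorem 5.1) proved positivity of the centered Bethe Hessian of an Erdős–Rényi graph. Our Proposition 1 treats independent weights with arbitrary means and also controls the inverse. Its proof uses the weighted Ihara–Bass identity (Watanabe and Fukumizu, 2009) and a walk encoding in the style of Mohanty et al. (2020).

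## 2 Preliminaries

### 2.1 Recap of SAM

Write $\theta=\binom XY$ and $W=XY^\top$. For a $d\times d$ matrix $A$, let $\widehat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, so that $\langle\theta,\widehat A\theta\rangle=2\langle A,W\rangle$.

A minibatch is a uniformly random $m$-subset of $\Omega$. Let $S$ be $M$ restricted to it, and put $p=m/n$. The stochastic gradient of (1) is

$$g(\theta)=Q(\theta)-p^{-1}\widehat S\theta,\qquad Q(\theta)=\widehat W\theta .$$

SAM with weight decay $\omega$ draws a fresh minibatch at each step and uses it for both gradients in

$$
\theta\leftarrow\theta-\eta\Big[g\big(\theta+\rho\,\nu(g(\theta))\big)+\omega\theta\Big],\qquad \nu(g)=\frac{g}{\sqrt{1+\|g\|^2/\Gamma^2}} . \tag{2}
$$

The choice $\Gamma=\infty$ is unnormalized SAM (Andriushchenko and Flammarion, 2022). A finite $\Gamma$ is normalized SAM of radius $\rho\Gamma$ in a model whose other layers have gradient norm $\Gamma$. The limiting flow as $\eta\to0$ is $\dot\theta=F(\theta)$, where $-F$ is the minibatch average of the bracket in (2).

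### 2.2 Assumptions

**Assumption 1.** The singular value decomposition is $W^\star=\sum_{a=1}^k\mu_au_av_a^\top$, where $k$ and $\mu_1\ge\dots\ge\mu_k>0$ do not depend on $d$. The labels are independent, with second moments in a fixed interval $[\sigma_0^2,\sigma^2]\subset(0,\infty)$ and uniformly bounded fourth moments.

Labels are *binary* if they lie in $\{\pm1\}$. Incoherence is automatic, since $\mu_au_a=W^\star v_a$ gives $\|u_a\|_\infty\le c/(\mu_a\sqrt d)$, and likewise for $v_a$.

Let $\Delta=\log d$ for binary labels and $\Delta=d^{1/4}\log^2d$ otherwise. Whp, each row and column has at most $\log d$ observations, and all labels have modulus at most $d^{1/4}\log d$. Hence $\Delta$ bounds all absolute row and column sums of $M$.

**Assumption 2.** We have $1\le r\le d$, $m\Delta^3=o(d)$, $\Gamma\ge\Delta^3/p$, and $\rho=zp$ for a constant $z>0$.

For binary labels this allows every batch size from $1$ to $d/\log^4d$.

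### 2.3 Prelude: Rebalancing Is Not Enough

As a benchmark, consider vector factors following

$$
\dot x=-\nabla_xf(xy^\top)-\alpha_tx,\qquad \dot y=-\nabla_yf(xy^\top)-\alpha'_ty . \tag{3}
$$

The coefficients are arbitrary locally integrable real functions, and they may depend on the data and the initialization. This covers the limiting flows of SGD, of any weight decay schedule, and of both versions of BAR on top of SGD, for which $\alpha'_t=-\alpha_t$. It also covers a penalty on the Hessian trace, the sharpness identified by Wen et al. (2023), because that trace equals $d\|\theta\|^2$ here.

**Theorem 1.** *Suppose Assumption 1 holds. Let $x_0$ be a multiple of a standard Gaussian vector and $y_0=0$. Whp, simultaneously for all schedules in (3) and all $t\ge0$,*

$$|\langle W_t,W^\star\rangle|\le o(1)\|W_t\|.$$

*For fixed $r$, the same bound holds for every global minimizer of $f(XY^\top)+\frac\omega2\|\theta\|^2$ and every $\omega\ge0$.*

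These methods therefore never improve on the test loss of $W=0$ by more than $o(1)$.

## 3 SAM for Binary Labels

Success is measured by the inequality

$$
\gamma\langle W,W^\star\rangle\ge\tfrac12\big(\|W\|+\kappa'\big)^2 , \tag{4}
$$

where $\gamma\in(0,1]$ and $\kappa'>0$. It implies both a gain in test loss and a correlation with the truth:

$$
\|W-W^\star\|^2\le\|W^\star\|^2-\kappa'^2,\qquad \frac{\langle W,W^\star\rangle}{\|W\|}\ge\frac{2\kappa'}\gamma . \tag{5}
$$

The *small LoRA initialization* has $Y_0=0$ and independent $\mathcal N(0,d^{-6})$ entries in $X_0$.

**Definition 1.** SAM *$(\gamma,\kappa)$-recovers* $W^\star$ if, for all fixed $\kappa'\in(0,\kappa)$ and $R>0$, there are constants $C_0,C_1$ such that whp (4) holds:

1. along the flow, for all sufficiently large $t$, from Lebesgue-almost every $\theta_0$ with $\|\theta_0\|\le R$;
2. along the flow, for all $t\ge C_0\log d$, from the small LoRA initialization;
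3. after $\lceil C_0\log d/\eta\rceil$ steps of the stochastic iteration (2) from the small LoRA initialization, for any given $\eta\le d^{-C_1}$.

**Theorem 2.** *(Phase transition of SAM.) Suppose Assumptions 1 and 2 hold, the labels are binary, $c\ge1$ and $z<1/\sqrt c$. Let $\omega=1/z-z+\kappa$ for a constant $\kappa>0$.*

*(a) If $z\mu_1\le1$, then for each fixed $R$, whp the flow converges to $0$ from every $\theta_0$ with $\|\theta_0\|\le R$.*

*(b) If $z\mu_1>1$, let $\mu$ be the smallest $\mu_a$ exceeding $1/z$. Then SAM $(1-z^2,\kappa)$-recovers $W^\star$ whenever*

$$\kappa\le\tfrac12(1-z^2)(1-cz^2)(\mu-1/z).$$

The theorem includes $r=d$, where the model could fit $M$ exactly. For a rank-one signal and the largest admissible $\kappa$, (5) shows that the cosine between $W$ and $W^\star$ is asymptotically at least $(1-cz^2)\big(1-\frac1{z\mu_1}\big)$. With a suitable $z$, this tends to one as $\mu_1/\sqrt c$ grows.

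**Corollary 1.** *(Optimality.) For binary labels, SAM with suitable constants $z,\omega$ recovers $W^\star$ whenever $\mu_1>\sqrt c$. In particular, let $P=\beta ab^\top$, where $\beta\in(0,1]$ and $a,b$ are independent and uniform on $\{\pm1\}^d$. SAM recovers $W^\star$ if $c\beta^2>1$. If $c\beta^2\le1$, no estimator satisfies (4) whp.*

**SAM linearizes to the Bethe Hessian.** For a position $e=(i,j)$, let $E_e=\widehat{e_ie_j^\top}$. Define

$$D=\sum_eM_e^2E_e^2,\qquad K=\widehat M-zD .$$

The matrix $D=\operatorname{diag}(D_1,D_2)$ is diagonal and lists the squared norms of the rows and columns of $M$.

**Lemma 1.** *Under Assumptions 1 and 2, whp,*

$$F(\theta)=N\theta-Q(\theta)+\mathcal E(\theta),\qquad N=K-\omega I-z\tfrac{m-1}{n-1}\big(\widehat M^2-D\big)=K-\omega I+o(1).$$

*Here $\mathcal E(0)=0$, and on any fixed ball the Jacobian satisfies $\|\mathcal E'(\theta)\|_{\rm op}\le o(1)\|\theta\|^2$.*

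The Bethe Hessian of a matrix $T$ with entries in $(-1,1)$ is

$$\mathcal H(T)=I+\sum_e\frac{T_e^2E_e^2-T_eE_e}{1-T_e^2}.$$

For binary labels, substituting $T=zM$ gives the exact identity

$$
K=\tau\big(I-\mathcal H(zM)\big),\qquad \tau=1/z-z . \tag{6}
$$

**Relation to balancedness.** Pairing $F$ with the rescaling direction $\binom{X}{-Y}$ gives

$$\dot{\mathcal B}=z\big(\langle Y,D_2Y\rangle-\langle X,D_1X\rangle\big)-2\omega\mathcal B+o(1).$$

The first term is the drift found by Li et al. It is one component of the field $-zD\theta$. Theorems 1 and 2 show that the other components decide whether learning occurs, which answers Q1.

**Relation to $m$-sharpness.** At full batch the formula for $N$ becomes $\widehat M-z\widehat M^2-\omega I$, which shares the eigenvectors of $\widehat M$. The cavity correction is thus an effect of small batches.

## 4 SAM for Heavy-Tailed Labels

When the labels vary in size, (6) becomes an inequality. Define the redescending function

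$$\vartheta(a)=\operatorname{sgn}(a)\,\frac{(|a|-a^2)_+}{1-|a|+a^2},$$

which is close to $a$ near zero and vanishes for $|a|\ge1$.

**Lemma 2.** *For every real matrix $M$, with $\vartheta$ applied entrywise,*

$$I-zK\succeq\mathcal H\big(\vartheta(zM)\big).$$

*Moreover, $|\vartheta(a)|\le\min(|a|,\frac13)$ and $|\vartheta(a)-a|\le a^2$.*

**Large labels limit their own influence.** The growth rates of SAM are bounded by those of a cavity method run on truncated labels, however large the outliers are. Together with Corollary 1, the resulting guarantee answers Q2.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\mu_k>\sigma\sqrt{8c}$. Let*

$$z=\frac1{\sigma\sqrt{2c}},\qquad \omega=\frac3{2z}+\kappa,\qquad 0<\kappa\le\tfrac12\big(\mu_k-\sigma\sqrt{8c}\big).$$

*Then SAM $(1,\kappa)$-recovers $W^\star$.*

For a rank-one signal and the largest admissible $\kappa$, the cosine is asymptotically at least $1-\sigma\sqrt{8c}/\mu_1$. Binary labels have $\sigma=1$, so by Corollary 1 the constant $\sqrt8$ cannot be lowered below $1$.

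## 5 The Regularizer Made Explicit

By Lemma 1, SAM is nearly the gradient flow of

$$
\Psi(\theta)=\tfrac12\|W\|^2-\tfrac12\langle\theta,N\theta\rangle
=f(W)-f(0)+\tfrac z2\langle\theta,D\theta\rangle+\tfrac{\omega+o(1)}2\|\theta\|^2 .
$$

The penalty is the factored form of a smoothed, empirically weighted trace norm (Foygel et al., 2011). The following lemma drives both recovery theorems.

**Lemma 3.** *Put $\gamma=1-z^2$ in the setting of Theorem 2, and $\gamma=1$ in that of Theorem 3. Whp:*

1. *$N\preceq\gamma\widehat{W^\star}-(\kappa-o(1))I$.*
2. *Every eigenvalue of $N$ has modulus at least $\kappa-o(1)$.*
3. *$N$ has no positive eigenvalue under Theorem 2(a), and at least one under Theorems 2(b) and 3.*

Part 1 gives $\Psi(\theta)\ge\frac12\|W\|^2-\gamma\langle W,W^\star\rangle$ for all $\theta$ at once. Hence, whenever $\Psi(\theta)<0$, the test loss is at least $|\Psi(\theta)|$ below that of the zero predictor. Foret et al. motivated SAM by an upper bound on test loss. Here such a bound is informative all the way down to the information-theoretic limit.

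The proofs of items 1 and 2 in Definition 1 also apply with $\mathcal E=0$ and $N=K-\omega I$. The flow guarantees are therefore available with one gradient per step, by replacing the scalar rescaling of BAR with the row-wise weight decay $\omega I+zD$.

## 6 Discussions

On problem (1), SAM has an implicit regularization beyond balancedness and the Hessian trace: it cancels the feedback of each sample on itself. This takes training from failure at every constant sampling level to the optimal recovery threshold.

**Limitations and future directions.** We do not treat a block normalized only by its own gradient. Optimality refers to the threshold, not to the error above it. Theorem 1 concerns vanishing step sizes and relies on rare high-degree rows, so for large $c$ it takes effect only in very high dimension. The analysis is asymptotic, and we report no experiments. Finally, the linearization of SAM depends on the per-sample losses only through their gradients at $W=0$. A rescaled form of (6) thus also holds for the logistic loss, but the global dynamics there remain open.

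## A Proofs for the Benchmarks

### A.1 Proof of Theorem 1

Let $M=\sum_{i=1}^ds_i\mathbf p_i\mathbf q_i^\top$ be a full singular value decomposition. Fix $L>0$, and let $\Pi$ project onto the $\mathbf p_i$ with $s_i>L$. We need two facts.

First, $\operatorname{rank}\Pi\to\infty$ in probability. By the second moment method, the bipartite graph $\Omega$ whp has $\Theta(d)$ components isomorphic to any fixed star. By the Paley–Zygmund inequality, all labels on such a star exceed $\sigma_0/2$ in modulus with probability bounded below, independently across stars. If the star has more than $4L^2/\sigma_0^2$ leaves, it then contributes a singular value above $L$.

Second, for $u=u_a$ we have $\|\Pi u\|\le\|M^\top u\|/L$ and $\mathbb E\|M^\top u\|^2\le\mu_1^2+c\sigma^2$.

Now fix a trajectory of (3). The coordinates $\xi_i=\langle x,\mathbf p_i\rangle$ and $\zeta_i=\langle y,\mathbf q_i\rangle$ satisfy

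$$\dot\xi_i=s_i\zeta_i-(\|y\|^2+\alpha_t)\xi_i,\qquad \dot\zeta_i=s_i\xi_i-(\|x\|^2+\alpha_t')\zeta_i,\qquad \zeta_i(0)=0 .$$

Remove the diagonal terms by integrating factors, which do not depend on $i$, and apply Picard iteration. This gives $\xi_i(t)=h_t(s_i)\xi_i(0)$, where $h_t$ is a power series with nonnegative coefficients and $h_t(0)>0$. In particular, $h_t$ is positive and nondecreasing on $[0,\infty)$.

Write $x_0$ as a multiple of the standard Gaussian vector $\mathbf g$. Then, up to that common factor, $\|x_t\|\ge h_t(L)\|\Pi\mathbf g\|$. Abel summation gives, up to the same factor,

$$|\langle(I-\Pi)u,x_t\rangle|\le h_t(L)\,V,\qquad V=\max_{s\ge0}\Big|\sum_{i:\,s\le s_i\le L}\langle u,\mathbf p_i\rangle\langle\mathbf g,\mathbf p_i\rangle\Big| .$$

By Doob's inequality, $\mathbb E[V^2\mid M]\le4$. Hence

$$\frac{|\langle u,x_t\rangle|}{\|x_t\|}\le\frac{\|M^\top u\|}L+\frac V{\|\Pi\mathbf g\|}.$$

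The right side involves neither $t$ nor the schedule. It vanishes in probability as $d\to\infty$ and then $L\to\infty$. Summing over the $k$ components of $W^\star$ proves the first claim.

A global minimizer of the penalized loss minimizes $\frac12\|W-M\|^2+\omega\|W\|_*$ over matrices of rank at most $r$. By von Neumann's trace inequality, it is a soft-thresholded best rank-$r$ approximation of $M$. Thus $W=\Pi W$ whp, and $|\langle W,u_av_a^\top\rangle|\le\|W\|\,\|\Pi u_a\|$. ∎

### A.2 Proof of Corollary 1

Since $\mu_1\le c$, the condition $\mu_1>\sqrt c$ implies $c>1$. Choose $z\in(1/\mu_1,1/\sqrt c)$ and apply Theorem 2(b). In the rank-one model, $\mu_1=c\beta$.

For the converse we use Theorem 3.6 of Abbe and Boix-Adserà (2020). Suppose independent uniform signs sit on the vertices of a graph, and each edge reveals the product of its endpoints, flipped independently with probability $(1-\beta)/2$. The theorem bounds the mean squared posterior expectation of the product of two signs by the probability that their vertices are connected when each edge is kept with probability $\beta^2$.

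Here the percolated graph is a bipartite Erdős–Rényi graph of mean degree $c\beta^2\le1$. It has no giant component, so $\mathbb E\big[\mathbb E[a_ib_j\mid M]^2\big]=o(1)$. Therefore $\mathbb E\|\mathbb E[W^\star\mid M]\|^2=o(1)$, and every estimator has $\mathbb E\langle W/\|W\|,W^\star\rangle=o(1)$, with the convention $0/0=0$. This correlation is bounded, so (5) cannot hold whp. ∎

## B Proofs for the Structure of SAM

### B.1 Proof of Lemma 1

Sampling without replacement gives

$$\mathbb E\widehat S=p\widehat M,\qquad \mathbb E\widehat S^2=p\Big[D+\tfrac{m-1}{n-1}(\widehat M^2-D)\Big].$$

Whp $n=(1+o(1))cd$, so $p\Delta^3\to0$. Also $\|\widehat S\|_{\rm op},\|\widehat M\|_{\rm op}\le\Delta$ and $\|D\|_{\rm op}\le\Delta^2$. It follows that $\|\mathbb E\widehat S^2\|_{\rm op}\le p\Delta^2$ and $N=K-\omega I+o(1)$.

The perturbation in (2) is

$$\epsilon=\rho\nu(g)=-z\widehat S\theta+\rho Q(\theta)+\rho(\nu(g)-g).$$

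Substituting it into $F=-\mathbb EQ(\theta+\epsilon)+p^{-1}\mathbb E[\widehat S(\theta+\epsilon)]-\omega\theta$ gives the claimed decomposition, with

$$\mathcal E=-\mathbb E[Q(\theta+\epsilon)-Q(\theta)]+\rho\widehat MQ(\theta)+z\,\mathbb E\big[\widehat S(\nu(g)-g)\big].$$

Clearly $\mathcal E(0)=0$. We bound the derivative of each term in a unit direction $\zeta$. Note that $\|\nu'\|_{\rm op}\le1$ and $\|\nu'(g)-I\|_{\rm op}\le\frac32\|g\|^2/\Gamma^2$.

*First term.* Let $\epsilon_\zeta$ be the derivative of $\epsilon$ in direction $\zeta$. On a fixed ball,

$$\|\epsilon\|\le C\rho\|\theta\|+z\|\widehat S\theta\|,\qquad \|\epsilon_\zeta\|\le C\rho+z\|\widehat S\zeta\|.$$

Both $\|\epsilon\|/\|\theta\|$ and $\|\epsilon_\zeta\|$ are therefore at most $C\Delta$, with second moments at most $Cp\Delta^2$. Write $Q(\theta)=\mathsf Q(\theta,\theta,\theta)$ with $\mathsf Q$ symmetric, trilinear and of bounded norm. The derivative to be bounded is

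$$3\,\mathbb E\big[\mathsf Q(\theta+\epsilon,\theta+\epsilon,\zeta+\epsilon_\zeta)-\mathsf Q(\theta,\theta,\zeta)\big].$$

Terms with one perturbed argument are $O(\sqrt p\,\Delta)\|\theta\|^2$. By Cauchy–Schwarz, terms with two or three are $O(p\Delta^3)\|\theta\|^2$.

*Second term.* Its derivative is $O(p\Delta)\|\theta\|^2$.

*Third term.* We have $\|g\|\le C\Delta\|\theta\|/p$, so $\|\nu'(g)-I\|_{\rm op}\le C\Delta^{-4}\|\theta\|^2$. Pairing the derivative with a unit vector $\zeta_1$ gives at most

$$C\Delta^{-4}\|\theta\|^2\big(\mathbb E\|\widehat S\zeta_1\|^2\;\mathbb E\|g'(\theta)\zeta\|^2\big)^{1/2}\le C\Delta^{-4}\|\theta\|^2\big(p\Delta^2\cdot\Delta^2/p\big)^{1/2}=C\Delta^{-2}\|\theta\|^2 .$$

All three bounds are $o(1)\|\theta\|^2$. ∎

### B.2 Proof of Lemma 2

With $a_e=zM_e$, we have $I-zK=I+\sum_e(a_e^2E_e^2-a_eE_e)$. We compare this with $\mathcal H$ term by term on the eigenspaces of $E_e$, whose nonzero eigenvalues are $\pm1$. By symmetry take $a\ge0$, and write $\vartheta=\vartheta(a)$. The required inequalities are

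$$a^2-a\ge-\frac{\vartheta}{1+\vartheta},\qquad a^2+a\ge\frac\vartheta{1-\vartheta}.$$

For $a\ge1$ we have $\vartheta=0$, and all claims are immediate.

For $a<1$, put $x=a-a^2\le\frac14$, so that $\vartheta=x/(1-x)\le\frac13$. The first inequality is then an equality. The second reads $a+a^2\ge x/(1-2x)$, and follows from $(1+a)(1-2x)=1-a+2a^3\ge1-a$. Finally, $a-\vartheta=a^3/(1-a+a^2)\in[0,a^2]$. ∎

## C Proofs for the Spectrum

### C.1 The Centered Bethe Hessian

**Proposition 1.** *Fix $c>0$ and $s\in(0,1)$. Let $T\in\mathbb R^{d\times d}$ have independent entries with*

$$\mathbb P(T_e\ne0)\le c/d,\qquad |T_e|\le s,\qquad \mathbb ET_e^2\le s^2/d.$$

*On an enlarged probability space there is a matrix $H_0$ such that whp*

$$H_0\succ0,\qquad \mathcal H(T)+\widehat{\mathbb ET}=H_0+o(1).$$

*For every deterministic unit vector $\phi$ with $\|\phi\|_\infty=O(d^{-1/2})$, whp*

$$\phi^\top H_0^{-1}\phi=1+o(1),\qquad \|H_0^{-1}\phi\|^2\le\frac1{1-s^2}+o(1).$$

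*Proof.* **Step 1: centering on a denser graph.** Let $q=\log^{17}d$, $\ell=\lceil\log^2d\rceil$ and $h=\lfloor\sqrt{\log d}\rfloor$. Realize $T_e=G_eT'_e$ with all variables independent. Here $G_e$ is Bernoulli$(q/d)$, and the law of $T_e'$ away from zero is $d/q$ times that of $T_e$. Then $|\mathbb ET'_e|\le c/q$ and $\mathbb ET_e'^2\le s^2/q$. Define

$$Z_e=G_e(T'_e-\mathbb ET'_e),\qquad H_0=\mathcal H(Z).$$

View $G$ as a bipartite graph. Whp it has the following properties.

- (G1) All degrees are at most $(1+o(1))q$. This is Chernoff's bound.
- (G2) Every connected subgraph with at most $3h$ edges has at most one cycle. A minimal violation with $i$ edges has $i-1$ vertices and one of $O(i^2)$ isomorphism types. The expected number of violations is at most $\sum_{i\le3h}Ci^2(2d)^{i-1}(q/d)^i=d^{-1+o(1)}$.
- (G3) For each fixed $J$, all but $d^{o(1)}$ vertices have a tree as their $J$-neighborhood. This follows from (G1) and the expected number $q^{O(J)}$ of short cycles.

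The matrix $T-Z$ has independent entries $G_e\mathbb ET_e'$ and mean $\mathbb ET$. Its entries are at most $c/q$ in modulus, and their variances sum to at most $c^2/q$ in each row and column. The matrix Bernstein inequality gives $T-Z=\mathbb ET+o(1)$ whp. Next,

$$\mathcal H(T)+\widehat T=I+\sum_e\frac{T_e^2E_e^2-T_e^3E_e}{1-T_e^2}.$$

Replacing $T_e$ by $Z_e$ changes each coefficient by at most $C(|T_e|+|Z_e|)/q$. Whp $T$ has at most $\log d$ nonzero entries per row and column. The absolute row sums of the change are then $O(\log d/q)$. Hence $\mathcal H(T)+\widehat T=H_0+\widehat Z+o(1)$, which proves the approximation.

From now on, condition on a graph $G$ satisfying (G1)–(G3). The $Z_e$ are then independent and centered. There is $s_0=s+o(1)$ such that $|Z_e|\le s_0$ and $(s^2/q)\deg_{\max}\le s_0^2$.

**Step 2: counting walks.** All walks below are non-backtracking, and $Z_\pi$ is the product of the weights along a walk $\pi$. Fix $s_1\in(s,1)$. We claim that for every vertex $o$ and every $1\le j\le\ell$,

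$$
\sum_{\pi,\pi'}|\mathbb EZ_\pi Z_{\pi'}|\le Cs_1^{2j}, \tag{7}
$$

where $\pi,\pi'$ range over walks of length $j$ from $o$.

First, at most two walks of a given length $\le h$ join two given vertices. By (G2), the union of three such walks would have at most one cycle. In a tree the walk is unique. The universal cover of a unicyclic graph is a line with trees attached periodically. At most two lifts of the endpoint lie at a given distance from a fixed lift of the starting point, so three walks are impossible.

Call the *shape* of $(\pi,\pi')$ its vertex sequence relabeled in order of first appearance. Suppose the union of the two walks has $n_v$ vertices and $n_e$ edges, and put $\chi=n_e-n_v+1$. The expectation vanishes unless every edge is used at least twice. In that case its modulus is at most $(s^2/q)^{n_e}s_0^{2j-2n_e}$. A shape has at most $\deg_{\max}^{n_v-1}$ realizations, so it contributes at most $s_0^{2j}q^{-\chi}$.

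To count the shapes that occur, read $\pi$ and then $\pi'$. Each step is of one of three kinds:

- it reaches a new vertex;
- it follows a new edge to an old vertex, which happens exactly $\chi$ times;
- it follows an old edge.

Within a walk, a step of the third kind cannot follow one of the first kind, because that would backtrack. So the steps of the third kind form at most $\chi+1$ maximal runs, each within one walk. Cut these runs into at most $\chi+1+2j/h$ pieces of length at most $h$.

For each step of the second kind, record its time and endpoint. For each piece, record its starting time, length and endpoint, and which of the at most two candidate walks in the graph discovered so far it follows. These records determine the shape. Each has at most $(3j)^4$ possible values, counting an empty value for padding. Since $(3\ell)^8\le q/2$ for large $d$, the left side of (7) is at most

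$$s_0^{2j}\sum_{\chi\ge0}(3j)^{4(2\chi+1+2j/h)}q^{-\chi}\le2(3j)^4\big((3\ell)^{8/h}s_0^2\big)^j .$$

As $(3\ell)^{8/h}\to1$, this proves (7).

**Step 3: positivity.** Let $B$ be the matrix on directed edges of $G$ with $B_{(o,v),(v,w)}=Z_{vw}$ for $w\ne o$, and zero otherwise. By (7), $\mathbb E\|B^j\|^2\le Cdq\,s_1^{2j}$ for $j\le\ell$. By Markov's inequality, whp $\sum_{j<\ell}\|B^j\|_{\rm op}\le d$ and $\|B^\ell\|_{\rm op}\le d^{-3}$. Submultiplicativity then gives $\sum_{j\ge\ell}\|B^j\|_{\rm op}\le2d^{-2}$.

Let $Z^{(j)}_{vw}$ be the sum of $Z_\pi$ over walks of length $j$ from $v$ to $w$, with $Z^{(0)}=I$. For $j\ge1$, $Z^{(j)}$ is $B^{j-1}$ multiplied on each side by a weighted incidence matrix of norm at most $\sqrt{2q}$. Hence whp

$$
\sum_{j>\ell}\|Z^{(j)}\|_{\rm op}=o(1). \tag{8}
$$

For any vector $\phi$, put $\psi=\sum_{j\ge0}Z^{(j)}\phi$. For an edge $vw$, let $\psi_{v\setminus w}$ be the series for $\psi_v$ with the walks whose first step is $v\to w$ removed. These series converge when grouped by length, because $B$ has spectral radius below one. Splitting off the first step gives

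$$\psi_v=\psi_{v\setminus w}+Z_{vw}\psi_{w\setminus v},\qquad \psi_v=\phi_v+\sum_wZ_{vw}\psi_{w\setminus v}.$$

The first identity and its mirror image yield the cavity formula

$$\psi_{w\setminus v}=\frac{\psi_w-Z_{vw}\psi_v}{1-Z_{vw}^2}.$$

Substituting it into the second gives $\mathcal H(Z)\psi=\phi$. Thus $H_0^{-1}=\sum_jZ^{(j)}$.

The same argument shows that $\mathcal H(tZ)$ is invertible for all $t\in[0,1]$. These symmetric matrices vary continuously from $\mathcal H(0)=I$, so $H_0\succ0$.

**Step 4: the inverse on a fixed vector.** Let $\phi$ be as in the statement. By (7),

$$\mathbb E\|Z^{(j)}\phi\|^2\le2d\,\|\phi\|_\infty^2\,Cs_1^{2j}\le Cs_1^{2j}\qquad(j\le\ell).$$

With (8), this shows that $\psi^J=\sum_{j\le J}Z^{(j)}\phi$ approximates $H_0^{-1}\phi$ in norm, in probability, as $d\to\infty$ and then $J\to\infty$. It suffices to treat a fixed $J$.

Each coordinate of $\psi^J$ is bounded by $q^{O(J)}d^{-1/2}$ and depends only on weights within distance $J$. Coordinates at distance more than $2J$ are independent. So $\langle\phi,\psi^J\rangle$ and $\|\psi^J\|^2$ have variance $d^{-1+o(1)}$. The exceptional vertices in (G3) contribute $o(1)$ to their means.

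At any other vertex $o$, distinct walks of length at most $J$ are paths with distinct edge sets. Their weights are orthogonal, so

$$\mathbb E\psi^J_o=\phi_o,\qquad \mathbb E(\psi_o^J)^2\le\sum_{\pi\text{ from }o,\ |\pi|\le J}(s^2/q)^{|\pi|}\phi^2_{\operatorname{end}(\pi)} .$$

Summing over $o$ and reversing the walks gives $\mathbb E\langle\phi,\psi^J\rangle=1+o(1)$ and $\mathbb E\|\psi^J\|^2\le\sum_{j\le J}s_0^{2j}+o(1)$. Both estimates follow. ∎

### C.2 Proof of Lemma 3

Let $\phi_{\pm a}=(u_a,\pm v_a)/\sqrt2$, and let $\Phi$ have these $2k$ orthonormal columns. Their entries are $O(d^{-1/2})$, and

$$\widehat{W^\star}=\sum_a\mu_a(\phi_a\phi_a^\top-\phi_{-a}\phi_{-a}^\top).$$

By Lemma 1, it suffices to study $K$.

**Binary labels.** Apply Proposition 1 to $T=zM$ with $s=z\sqrt c$. By (6),

$$
K-\tau I=\tau\big(z\widehat{W^\star}-H_0\big)+o(1). \tag{9}
$$

Since $\tau z=1-z^2$ and $H_0\succ0$, part 1 follows.

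Let $k_0$ be the number of indices with $z\mu_a>1$. Polarization gives $\Phi^\top H_0^{-1}\Phi=I+o(1)$, and hence $H_0\succeq(1-o(1))\Phi\Phi^\top$. On the orthogonal complement of $\phi_1,\dots,\phi_{k_0}$, we have $z\widehat{W^\star}\preceq\Phi\Phi^\top$. By (9) and the Courant–Fischer theorem,

$$\lambda_{k_0+1}(K)\le\tau+o(1).$$

Suppose $k_0\ge1$. For a unit vector $\phi$ in the span of $\phi_1,\dots,\phi_{k_0}$, put $\psi=H_0^{-1}\phi$. Uniformly in $\phi$, we have $\Phi^\top\psi=\Phi^\top\phi+o(1)$ and $\psi^\top H_0\psi=1+o(1)$. Therefore

$$\psi^\top\big(z\widehat{W^\star}-H_0\big)\psi\ge z\mu-1-o(1).$$

Applying Proposition 1 on finite nets of arbitrarily small mesh gives $\|\psi\|^2\le(1-cz^2)^{-1}+o(1)$, again uniformly. These vectors $\psi$ span a space of dimension $k_0$, so

$$\lambda_{k_0}(K)\ge\tau+\tau(z\mu-1)(1-cz^2)-o(1)\ge\tau+2\kappa-o(1).$$

Subtracting $\omega=\tau+\kappa$ proves parts 2 and 3.

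**General labels.** Here $z^2c\sigma^2=\frac12$. By Lemma 2, $T=\vartheta(zM)$ satisfies the hypotheses of Proposition 1 with $s=1/\sqrt2$. Each entry of $\mathbb ET-zW^\star$ has modulus at most $z^2\mathbb EM_e^2\le1/(2d)$, so this matrix has operator norm at most $\frac12$. Thus

$$I-zK\succeq\mathcal H(T)\succeq-z\widehat{W^\star}-\big(\tfrac12+o(1)\big)I .$$

This proves part 1, and it gives $\lambda_{k+1}(K)\le\frac3{2z}+o(1)$.

For $a,b\le k$, the quantities $\phi_a^\top\widehat M\phi_b$ and $\phi_a^\top D\phi_b$ have variance $O(1/d)$, by the fourth moment bound. Also $\mathbb ED\preceq c\sigma^2I$. Testing $K$ on the span of $\phi_1,\dots,\phi_k$ gives

$$\lambda_k(K)\ge\mu_k-\tfrac1{2z}-o(1)\ge\tfrac3{2z}+2\kappa-o(1),$$

because $2/z=\sigma\sqrt{8c}$. Subtracting $\omega$ proves parts 2 and 3. ∎

## D Proof of Theorems 2 and 3

Work on the events of Lemmas 1 and 3. Fix $\kappa'<\kappa_0<\kappa$, and take $d$ large enough that Lemma 3 holds with $\kappa_0$ in place of $\kappa-o(1)$. We use

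$$F=-\nabla\Psi+\mathcal E,\qquad \langle\theta,Q(\theta)\rangle=2\|W\|^2,\qquad \|Q(\theta)\|\le\|W\|\|\theta\|,\qquad 2\|W\|\le\|\theta\|^2 .$$

On fixed balls, $\|\mathcal E(\theta)\|\le o(1)\|\theta\|^3$.

In Theorem 2(a) we have $N\preceq-\kappa_0I$. So $\langle\theta,F(\theta)\rangle\le-\frac{\kappa_0}2\|\theta\|^2$ on the ball, which proves that part. From now on, $N$ has a positive eigenvalue.

**Step 1: an invariant ball.** By part 1 of Lemma 3,

$$\langle\theta,F\rangle\le2\|W\|\|W^\star\|-2\|W\|^2-\kappa_0\|\theta\|^2+o(1)\le\tfrac12\|W^\star\|^2-\kappa_0\|\theta\|^2+o(1).$$

Enlarge $R$ so that $R\ge1$ and $\kappa_0R^2>\|W^\star\|^2$. The ball of radius $R$ is then forward invariant, and we work inside it.

**Step 2: a good set.** Let $\mathcal G=\{\Psi\le-\kappa'^2/2\}$. Part 1 of Lemma 3 also gives

$$\Psi(\theta)\ge\tfrac12\|W\|^2-\gamma\langle W,W^\star\rangle+\kappa'\|W\|.$$

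Hence every point of $\mathcal G$ satisfies (4).

**Step 3: descent outside the good set.** Choose a constant $\delta\in(0,\kappa_0)$ with $(\kappa_0-\delta)^2-\delta R^2>\kappa'^2$. Suppose that $\|\nabla\Psi(\theta)\|<\delta\|\theta\|$. By part 2 of Lemma 3,

$$\kappa_0\|\theta\|\le\|N\theta\|\le(\|W\|+\delta)\|\theta\|,$$

so $\|W\|\ge\kappa_0-\delta$. Consequently,

$$\Psi(\theta)=\tfrac12\langle\theta,\nabla\Psi\rangle-\tfrac12\|W\|^2<-\kappa'^2/2 .$$

Outside $\mathcal G$ and on its boundary, we therefore have $\|\nabla\Psi\|\ge\delta\|\theta\|\ge2\|\mathcal E\|$, and

$$
\dot\Psi\le-\tfrac12\delta^2\|\theta\|^2 . \tag{10}
$$

In particular, a trajectory that enters $\mathcal G$ stays there forever.

**Step 4: almost every initialization.** If a trajectory never enters $\mathcal G$, then (10) gives $\int_0^\infty\|\theta_t\|^2dt<\infty$. Its speed is bounded, so $\theta_t\to0$. The field $F$ is smooth, and the origin is a hyperbolic equilibrium with an unstable direction. By the stable manifold theorem, the set of points attracted to it has measure zero. This proves item 1 of Definition 1.

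**Step 5: the time from the small LoRA initialization.** Let $a_t$ and $b_t$ be the norms of the projections of $\theta_t$ onto the positive and negative spectral subspaces of $N$. Whp $\|\theta_0\|^2\le2d^{-4}$.

By Lemma 3, a top unit eigenvector $(\psi_x,\psi_y)$ of $N$ satisfies $\kappa_0\le2\mu_1\|\psi_x\|$. Since $X_0$ is independent of the data, whp

$$a_0\ge\|\psi_x^\top X_0\|\ge d^{-3}/\log d>b_0^2.$$

Put $r_0=\min(1,\kappa_0/8)$. While $\|\theta\|\le r_0$,

$$\dot a\ge\kappa_0a-2\|\theta\|^3,\qquad \dot b\le-\kappa_0b+2\|\theta\|^3 .$$

If $a\ge b^2$, then $\|\theta\|^2\le2a$, and so $\dot a\ge\kappa_0a/2$. If $a=b^2$, then also $\|\theta\|^2\le2b^2$, and so $\dot b\le0$. The inequality $a\ge b^2$ therefore persists, and $a$ grows exponentially. Thus $\|\theta\|$ reaches $r_0$ at a time $t_1=O(\log d)$.

Suppose $\mathcal G$ has not been entered by then. Since $\frac d{dt}\|\theta\|^2\le C\|\theta\|^2$, we have $\int_0^{t_1}\|\theta\|^2dt\ge(r_0^2-o(1))/C$. Also $|\Psi(\theta_0)|\le C\Delta^2d^{-4}=o(1)$. By (10), $\Psi(\theta_{t_1})\le-c_1$ for a constant $c_1>0$.

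Because $\Psi\ge-\frac{\mu_1}2\|\theta\|^2$, we have $\|\theta_t\|^2\ge2c_1/\mu_1$ from time $t_1$ until $\mathcal G$ is entered. By (10), $\Psi$ then decreases at a constant rate, and the flow enters $\mathcal G$ after a further time $O(1)$. This proves item 2.

**Step 6: the stochastic iteration.** Apply item 2 with a margin strictly between $\kappa'$ and $\kappa$, and let $t_\star=C_0\log d$ be the resulting time. From then on, the flow satisfies (4) with constant slack.

On the ball of radius $R+1$, Lemmas 1 and 3 give $\langle\zeta,F'(\theta)\zeta\rangle\le C\|\zeta\|^2$. On the same ball, the Lipschitz constant of $F$ and the norm of the bracket in (2) are at most $C(\Delta^3+\Delta^2/p)\le d^2$.

Let $\varepsilon_j$ be the difference between the $j$-th iterate and the flow at time $j\eta$, frozen once its norm exceeds $1$. Before freezing, an increment of $\varepsilon_j$ has norm at most $2\eta d^2$. Its conditional mean is $\eta$ times the difference of the two values of $F$, up to an error of norm $\eta^2d^4$. Hence

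$$\mathbb E\|\varepsilon_{j+1}\|^2\le(1+2C\eta)\,\mathbb E\|\varepsilon_j\|^2+6\eta^2d^4 .$$

At $j=\lceil t_\star/\eta\rceil$ this gives

$$\mathbb E\|\varepsilon_j\|^2\le6\eta d^4(t_\star+1)e^{2C(t_\star+1)}.$$

The right side is $o(1)$ when $\eta\le d^{-C_1}$ for a large constant $C_1$. So whp the iterate is within $o(1)$ of the flow. Both sides of (4) are Lipschitz on the ball, with constants independent of $d$ and $r$, and therefore the iterate satisfies (4). This proves item 3. ∎
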